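# Adaptive First-Order Eigenvalue Minimization with a Componentwise Complexity Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— Smoothing methods minimize the largest eigenvalue of an affine matrix function $\sum_i y_iG_i-G_0$ of order $n$ to accuracy $\varepsilon$ in $\mathcal O(\sqrt{\log n}\,\|\mathcal G\|\|u\|/\varepsilon)$ iterations. Here $\mathcal G$ is the linear part and $u$ is the displacement from the starting point to a minimizer. At the price of polylogarithmic factors, we replace $\|\mathcal G\|\|u\|$ by a width $w(u)$ defined through a given list of semidefinite majorants of the data. The method is deterministic and uses no information about $u$. For arbitrary data, an explicit list makes $w(u)$ at most the smaller of $\|\mathcal G\|\|u\|$ and $\|\sum_i|u_i||G_i|\|$, with either the spectral or the entrywise absolute value of $G_i$. For block-diagonal problems with second-order cone blocks or blocks of bounded order, every block is measured under its own best diagonal rescaling of the variables. On an explicit family in $m$ variables, the method needs polylogarithmically many eigendecompositions, while every smoothing method that stays in the span of its gradients needs more than $m/4$ gradients.**

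## I. INTRODUCTION

First-order solvers for large semidefinite programs (SDPs) often reduce to minimizing a largest eigenvalue. Nesterov's smoothing [2] and the mirror-prox method [3] do this in $\mathcal O(1/\varepsilon)$ iterations, and the smoothing parameter can be updated along the way [4], [5]. Motivated by data-driven linear quadratic regulation (LQR), Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico [1] adapt both the smoothing parameter and the stepsize. Their Theorem 1 gives accuracy $\varepsilon$ after $D/\varepsilon$ iterations. Apart from initialization terms, $D$ is of order $\sqrt{\log n}\,\|\mathcal G\|\|u\|$, where $u=y^\star-y_0$.

In high dimension, the exponent of $\varepsilon$ cannot be lowered for methods that see the data only through products [6]. The constant $D$, however, can be very large. It changes with the units of the variables, and it charges each constraint for all of $u$, including variables that the constraint does not contain.

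Several works improve on this bound under extra structure.

- For diagonal data, $\tilde{\mathcal O}((\|\mathcal G\|\|u\|/\varepsilon)^{2/3})$ products suffice [7].
- Area convexity [8] was extended to matrices by Jambulapati and Tian [9], the work closest to ours. Given a box $|u_i|\le b_i$, it yields the constant $\|\sum_ib_i|G_i|\|$. The box has to be supplied.
- Width-independent solvers need no box, but they require positivity. Packing SDPs can be solved in $\tilde{\mathcal O}(\mathrm{poly}(1/\varepsilon))$ iterations [11]. Diakonikolas and Kornowski recently reached $\tilde{\mathcal O}(1/\varepsilon)$ for packing and covering linear programs [12].
- Adaptive preconditioning [13], [14] seeks one good scaling for a smooth function or a linear system.

We prove a bound $\tilde{\mathcal O}(1+w(u)/\varepsilon)$ for indefinite, noncommuting data, with no box and no estimate of $u$. The width $w(u)$ is an infimum over decompositions of $u$ and over one balancing parameter for each pair of majorants. The method competes with all these choices in a single run. One choice recovers the constant of [1], and another gives the constant of [9] for the smallest box containing $u$. Others give bounds that no single rescaling of the variables provides. The smoothing includes a matrix shift computed from the iterates, which is one response to the question in [1, Sec. V] about making the smoothing depend on the optimization variables.

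We borrow several ideas. Weighting the primal regularizer by the dual variable is due to Sherman [8]; see also [9], [10]. The dual update is an optimistic step [15]. Capped multiplicative updates come from positive and fair packing [16], [11], [17], and they resemble price adjustment in markets [18]. Kadison's inequality is used for a matrix exponential potential in [19]. The new elements are a lifted feasible set that contains the balancing parameters, a barrier that replaces the known box, and a linearly convergent solver for the resulting subproblem.

Section II defines the width. Section III presents the method and the main theorem. Section IV gives comparisons and an LQR application, and Section V lists open questions. The proofs are in the Appendix.

**Notation**: $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix, and $\langle A,B\rangle=\mathbf{Tr}(AB)$. For symmetric $G$, we write $|G|=(G^2)^{1/2}$, and $\mathrm{abs}(G)$ is the entrywise absolute value. A *state* is a positive semidefinite matrix of unit trace. For diagonal $D\succ0$, $\|u\|_D^2=u^\top Du$. The symbol $\tilde{\mathcal O}$ hides polylogarithmic factors. Arithmetic and eigendecompositions are exact.

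## II. EIGENVALUE MINIMIZATION AND WIDTH

### A. Problem statement

Let $n\ge2$, and let $G_0,\dots,G_m$ be symmetric $n\times n$ matrices with $G_i\ne0$ for $i\ge1$. We consider

$$\min_{y\in\mathbb R^m}f(y):=\lambda_1(X(y)),\qquad X(y)=\mathcal G^*(y)-G_0,\qquad \mathcal G^*(y)=\sum_iy_iG_i. \tag{1}$$

The adjoint of $\mathcal G^*$ is $\mathcal G(\rho)=(\langle G_i,\rho\rangle)_i$, and $\|\mathcal G\|=\max_{\|h\|\le1}\|\mathcal G^*(h)\|$.

### B. Dictionaries of majorants

**Definition 1 (Dictionary and width)** *A dictionary consists of finitely many linear maps $E_j:\mathbb R^{m_j}\to\mathbb R^m$, called groups, and for each $j$ a nonempty finite list of pairs $(L_{jk},R_{jk})$ of nonzero positive semidefinite matrices such that*

$$\pm\mathcal G^*(E_jz)\preccurlyeq\|z\|\sum_k\big(\tau_kL_{jk}+\tau_k^{-1}R_{jk}\big)\quad\text{for all }z\text{ and all }\tau_k>0. \tag{2}$$

*Its size $M$ is twice the number of pairs. The width of $u\in\mathbb R^m$ is*

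$$w(u)=\inf\Big\{\Big\|\sum_{j,k}\|z_j\|\big(\tau_{jk}L_{jk}+\tau_{jk}^{-1}R_{jk}\big)\Big\|\;:\;u=\sum_jE_jz_j,\ \tau_{jk}>0\Big\}. \tag{3}$$

The ranges of the groups may overlap. A union of dictionaries is therefore a dictionary, and its width is at most the smallest of their widths.

For block-diagonal data $G_i=\operatorname{diag}(G_i^{(1)},G_i^{(2)},\dots)$, $i\ge1$, let

$$\|\mathcal G^{(k)}\|_D=\max_{\|h\|_D\le1}\Big\|\sum_ih_iG_i^{(k)}\Big\|.$$

Block $k$ is a *second-order cone block* if $G_i^{(k)}=c_iI+e_1a_i^\top+a_ie_1^\top$ with $a_i\perp e_1$ for all $i$. Such blocks represent functions $c^\top y+c_0+\|Ay-b\|$.

**Lemma 1 (Explicit dictionaries)** *There are explicit dictionaries, independent of $u$, with the following properties.*

*(a) $w(u)\le\|\mathcal G\|\|u\|$, with $M=2$. Any known upper bound may replace $\|\mathcal G\|$.*

*(b) $w(u)\le\big\|\sum_i|u_i||G_i|\big\|$, with $M=2m$.*

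*(c) $w(u)\le\big\|\sum_i|u_i|\,\mathrm{abs}(G_i)\big\|$, with $M$ twice the number of nonzero entries of $G_1,\dots,G_m$.*

*(d) If every diagonal block is a second-order cone block or has order at most $n_0$, then, with $M\le4mn$,*

$$w(u)\le\max\{2,\sqrt{n_0}\}\ \max_k\ \inf_{D\succ0\ \mathrm{diagonal}}\|\mathcal G^{(k)}\|_D\|u\|_D. \tag{4}$$

*(e) Let the data be block diagonal, and partition the variables as $u=(u_{[1]},u_{[2]},\dots)$. If $\Gamma_{kj}$ bounds the norm of the linear map from part $j$ to block $k$, then $w(u)\le\max_k\sum_j\Gamma_{kj}\|u_{[j]}\|$, with $M\le2m$.* ■

The order of the operations in (4) matters. Rescaling the variables optimally and then applying [1] or [2] gives the constant $\inf_D\max_k$. In (4), each block has its own $D$.

## III. A FIRST-ORDER METHOD THAT ADAPTS TO THE WIDTH

### A. Smooth approximation and lifting

As in [2], let

$$f_\mu(Y)=\mu\log\mathbf{Tr}\,e^{Y/\mu},\qquad \nabla f_\mu(Y)=e^{Y/\mu}/\mathbf{Tr}\,e^{Y/\mu}.$$

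We first normalize the dictionary. A pair $(L,R)$ yields two *partner* indices $a,a'$, with

$$B_a=L/\|L\|,\qquad B_{a'}=R/\|R\|,\qquad \omega_a=\omega_{a'}=\sqrt{\|L\|\|R\|}.$$

Let $I_j$ be the set of indices of group $j$. Divide $E_j$ and the weights of group $j$ by $\max_{a\in I_j}\omega_a$, so that this maximum becomes $1$. The width does not change. Put

$$\mathcal A_j(z_j)=\mathcal G^*(E_jz_j),\qquad \mathcal A(z)=\sum_j\mathcal A_j(z_j),\qquad \mathcal B(s)=\sum_as_aB_a.$$

Condition (2) now reads

$$\pm\mathcal A_j(z_j)\preccurlyeq\|z_j\|\sum_{a\in I_j}\omega_a\tau_aB_a\quad\text{whenever }\tau>0\text{ and }\tau_a\tau_{a'}=1\text{ for all }a. \tag{5}$$

The method runs in stages. For a stage of length $T\ge1$, set

$$\ell=2\log_2(8nMT),\qquad r=1-1/\ell,\qquad q=\ell-1,\qquad\beta=r^2,\qquad\chi=\frac{\beta}{1-\beta}.$$

For $s\in\mathbb R^M_+$ define

$$\psi_j(s)=\Big(\sum_{a\in I_j}\big(\omega_a/\sqrt{s_as_{a'}}\big)^{q}\Big)^{-1/q},\qquad\Phi(s)=\mathbf{Tr}\,e^{\ell(\mathcal B(s)-2I)},$$

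with $\psi_j(s)=0$ if $s_a=0$ for some $a\in I_j$. The lifted feasible set is

$$\mathcal C=\{(z,s):\ s\ge0,\ \|z_j\|\le\psi_j(s)^\beta\ \text{for all }j\}.$$

The product $s_as_{a'}$ limits the size of $z_j$, and the ratio $s_a/s_{a'}$ plays the role of the balancing parameter. The exponent $\beta<1$ supplies curvature, and the barrier $\Phi$ keeps $\mathcal B(s)$ bounded.

### B. Adaptive scaling step

Given a state $\rho$ and a vector $v=(v_j)_j$, the primal step approximately solves

$$\min_{(z,s)\in\mathcal C}\ F(s)-\langle v,z\rangle,\qquad F(s)=\langle\rho,\mathcal B(s)\rangle+\Phi(s). \tag{6}$$

Call a group *active* if $v_j\ne0$. Given prices $\pi_a>0$ on the indices of the active groups, define for $a\in I_j$

$$\kappa_a=\omega_a\sqrt{\pi_a\pi_{a'}},\qquad C_j=\Big(\sum_{a\in I_j}\kappa_a^r\Big)^{1/r},\qquad s_a(\pi)=\frac{C_j}{\pi_a}\Big(\frac{\kappa_a}{C_j}\Big)^r\Big(\frac{\beta\|v_j\|}{C_j}\Big)^{1+\chi}. \tag{7}$$

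On inactive groups, $s_a(\pi)=0$.

**Algorithm 1** (Scaling step)

1. Set $\gamma=1/(250\ell^4)$ and $\pi_a=TM$.
2. Repeat $\lceil250\ell^5\rceil$ times: compute $g=\nabla F(s(\pi))$ and update
$$\xi_a=\min\{g_a/\pi_a-1,\ 8\ell^2\},\qquad\pi_a\leftarrow\pi_a(1+\gamma\xi_a).$$
3. Return $s=s(\pi)$, with $z_j=\psi_j(s)^\beta v_j/\|v_j\|$ on active groups and $z_j=0$ otherwise.

Since $g_a=\langle\rho+\ell e^{\ell(\mathcal B(s)-2I)},B_a\rangle$, one repetition costs one eigendecomposition, one product with $\mathcal B$ and with its adjoint, and $\mathcal O(M)$ scalar operations.

**Lemma 2 (Accuracy of the scaling step)** *If $\sum_j\|v_j\|\le TM$, then Algorithm 1 returns a point of $\mathcal C$ that solves (6) to additive error $1/(3T)$ and satisfies $\mathcal B(s)\preccurlyeq3I$.* ■

### C. Adaptive-smoothing adaptive-scaling method

**Algorithm 2** (Input: $y_0$, $\varepsilon>0$ and a dictionary)

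For $T=1,2,4,\dots$, set $\Lambda=9000\ell$, $\sigma=\varepsilon T/(10^4\ell\log n)$, $s_0=0$ and $v_0=0$. Starting from $y_0$, perform the following iteration for $t=0,\dots,T-1$:

$$\begin{cases}
\mu_t=\dfrac{\Lambda\sigma}{t+1},\qquad\tilde y_t=\dfrac{(y_1+\dots+y_t)+y_t}{t+1},\\[2mm]
\rho_{t+1}=\nabla f_{\mu_t}\Big(X(\tilde y_t)-\dfrac{\sigma}{t+1}\mathcal B(s_t)\Big),\\[2mm]
v_{t+1,j}=v_{t,j}-E_j^\top\mathcal G(\rho_{t+1})\quad\text{for all }j,\\[1mm]
(z_{t+1},s_{t+1})=\text{output of Algorithm 1 for }(\rho_{t+1},v_{t+1}),\\[1mm]
y_{t+1}=y_0+\sigma\sum_jE_jz_{t+1,j}.
\end{cases}$$

At the end of the stage, record $\bar y_T=(y_1+\dots+y_T)/T$. Keep the recorded point with the smallest value of $f$.

**Theorem 1 (Convergence in terms of the width)** *Fix a dictionary of size $M$, a starting point $y_0$ and $\varepsilon>0$. Let $y\in\mathbb R^m$ be any point with $w:=w(y-y_0)<\infty$. Every stage of Algorithm 2 with*

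$$T>2\cdot10^4\,\ell\,\log n\;\frac{w}{\varepsilon} \tag{8}$$

*satisfies $f(\bar y_T)\le f(y)+\varepsilon$. With $\bar\ell=\log(nM(2+w/\varepsilon))$, such a stage is completed within*

$$\mathcal O\Big(1+\bar\ell\log n\;\frac w\varepsilon\Big)$$

*iterations in total. Each of these iterations uses one product with $\mathcal G$, one with $\mathcal G^*$, and $\mathcal O(\bar\ell^5)$ repetitions in Algorithm 1.* ■

Taking the union of the dictionaries in Lemma 1(a)–(c) gives the following bound.

**Corollary 1 (Arbitrary data)** *Suppose that $\|\mathcal G\|$ is known and that (1) has a minimizer $y^\star$. Put $u=y^\star-y_0$. Algorithm 2 finds an $\varepsilon$-optimal point with*

$$\tilde{\mathcal O}\Big(1+\frac1\varepsilon\min\Big\{\|\mathcal G\|\|u\|,\ \Big\|\sum_i|u_i||G_i|\Big\|,\ \Big\|\sum_i|u_i|\,\mathrm{abs}(G_i)\Big\|\Big\}\Big)$$

*eigendecompositions of order $n$, after the dictionary has been formed and normalized.* ■

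**Remark 1 (Logarithms and constants)** *When the first term attains the minimum, Corollary 1 loses polylogarithmic factors against [1], [2]. Alternating the elementary steps of Algorithm 2 with those of a Euclidean smoothing method, and keeping the better point, attains the smaller of the two bounds within a constant factor. The numerical constants above are not optimized. As in [1, Th. 1], the guarantee does not include a stopping certificate.* ■

## IV. COMPARISONS AND EXAMPLES

The comparisons in this section are analytical. We report no simulations.

### A. A separation from Euclidean smoothing

Call a method a *span method* if, after $k$ gradients of functions $f_\mu\circ X$, its next query point and its output lie in $y_0$ plus the span of those gradients. The stepsizes, momentum and smoothing parameters are arbitrary. This class includes Algorithms 2 and 3 of [1] applied to (1).

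**Proposition 1 (Exponential separation)** *For every $m\ge2$ there is an instance of (1) with $n=m+1$ on which every span method has error greater than $1/2$ after $k\le m/4$ gradients. With the dictionary of Lemma 1(d), Algorithm 2 reaches error $1/2$ in $\mathcal O(\log^2m)$ iterations and $\mathcal O(\log^7m)$ eigendecompositions.* ■

Normalizing the columns would also repair that instance. The next example shows a gain in the bound that no diagonal rescaling provides. Let $m=k^2$ and $y_0=0$, let $u$ be a $k\times k$ permutation matrix, and take

$$f(y)=\max\Big\{\max_{a,b}|y_{ab}-u_{ab}|,\ \max_a\Big|\sum_b(y_{ab}-u_{ab})\Big|\Big\}.$$

This is (1) with diagonal data, and $u$ is the unique minimizer. Lemma 1(b) gives $w(u)\le1$. The earlier constants are as follows.

- For every $p\in[1,\infty]$, the norm of $\mathcal G^*$ on $\ell_p$ is $k^{1-1/p}$, and $\|u\|_p=k^{1/p}$. The product is $\sqrt m$. This covers the Euclidean and $\ell_1$ bounds [1], [2], [3], and the bound of [9] for the unit cube.
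- For every diagonal $D$, we have $\|\mathcal G\|_D\ge D_{ii}^{-1/2}$ for all $i$. Hence $\|\mathcal G\|_D\|u\|_D\ge m^{1/4}$, even when $D$ is chosen with knowledge of $u$.
- The bound of [7] is $\tilde{\mathcal O}(m^{1/3}\varepsilon^{-2/3})$. It is better than ours for very small $\varepsilon$, but polynomially worse in $m$ for fixed $\varepsilon$.

### B. Finite-horizon LQR

Consider the model-based or data-driven LQR program of [1, Sec. II] with horizon $N$, written as linear matrix inequalities. Eliminate the equalities within each time step, and partition the variables by time step. Each inequality then involves at most two consecutive steps.

Fix an attainable level $c_0$ for the average cost. Let $X(y)$ be block diagonal, with one block for the negative of each inequality and a scalar block $\mathrm{cost}(y)/N-c_0$. Then $f(y)\le\varepsilon$ means that every inequality holds up to $\varepsilon I$ and that the average cost is at most $c_0+\varepsilon$.

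Let $\Gamma$ bound the norm of the map from the variables of one step to any one inequality, and to the cost term of that step. For a feasible point $y_0+u$ at level $c_0$, Lemma 1(e) gives

$$w(u)\le2\Gamma\max_k\|u_{[k]}\|.$$

If the per-step quantities stay bounded, the iteration bound depends only logarithmically on $N$. The Euclidean bound contains $(\sum_k\|u_{[k]}\|^2)^{1/2}$, which is of order $\sqrt N$ when the steps have comparable size. This guarantee concerns the residuals of the program rather than the closed-loop cost.

## V. CONCLUSION AND FUTURE WORK

Up to polylogarithmic factors, the $\mathcal O(1/\varepsilon)$ guarantee for eigenvalue minimization holds with the width (3) in place of the Euclidean constant, and the method needs no knowledge of the minimizer. Two questions remain. The first is whether the inner loop can be shortened or removed. The second is whether a method of similar cost can compete with all majorants $B_i\succcurlyeq\pm G_i$ at once, rather than with the families in (2).

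## APPENDIX

### A. Auxiliary estimates

Since $n,M\ge2$ and $1/\ell\le1-\beta\le2/\ell$, we have

$$\ell\ge10,\qquad e^\ell\ge2^\ell\ge256M^2T^2,\qquad1+\chi\le\ell,\qquad2^{-\chi}\le\frac1{8MT}.$$

The function $\Phi$ is convex and nondecreasing, and $\Phi(s)\le1$ when $\mathcal B(s)\preccurlyeq I$. Each $\psi_j$ is continuous, nondecreasing and homogeneous of degree one. From $M^{1/q}\le2$, $s_a\le\|\mathcal B(s)\|$ and $\max_{a\in I_j}\omega_a=1$, we get

$$\psi_j(s)\le\min_{a\in I_j}\frac{\sqrt{s_as_{a'}}}{\omega_a}\le2\psi_j(s),\qquad\psi_j(s)\le\|\mathcal B(s)\|. \tag{9}$$

Taking $\tau_a=1$, and then $\tau_a=\sqrt{s_a/s_{a'}}$, in (5) gives

$$\|\mathcal A_j(z_j)\|\le|I_j|\|z_j\|,\qquad\|z_j\|\le\psi_j(s)\ \Longrightarrow\ \pm\mathcal A_j(z_j)\preccurlyeq\sum_{a\in I_j}s_aB_a. \tag{10}$$

For two points $(z,s),(\tilde z,\tilde s)\in\mathcal C$, define, with $0/0=0$,

$$\hat s_a=\max\{s_a,\tilde s_a\},\qquad\delta_a=\frac{|s_a-\tilde s_a|}{\hat s_a}\le1,\qquad\eta_j=\frac{\|z_j-\tilde z_j\|}{\max\{\|z_j\|,\|\tilde z_j\|\}}\le2.$$

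**Lemma 3 (Curvature of the lifted set)** *There is $\bar s$ such that $((z+\tilde z)/2,\bar s)\in\mathcal C$ and*

$$s_a+\tilde s_a-2\bar s_a\ge\frac{\hat s_a}{16\ell}(4\delta_a^2+\eta_j^2)\qquad\text{for all }j\text{ and }a\in I_j.$$

*Proof.* Put $p=1/r\in(1,2]$, so that $p(p-1)=p^2/\ell$. On a Euclidean ball of radius $R$ about the origin, $\|\cdot\|^p$ is $p(p-1)R^{p-2}$-strongly convex. With $R=\max\{\|x\|,\|\tilde x\|\}$, this gives

$$\|x\|^p+\|\tilde x\|^p-2\Big\|\frac{x+\tilde x}2\Big\|^p\ge\frac{p^2}{4\ell}R^{p-2}\|x-\tilde x\|^2. \tag{11}$$

Let $\check s_a=((s_a^r+\tilde s_a^r)/2)^p\ge\hat s_a/4$. We have $|s_a^r-\tilde s_a^r|=\hat s_a^r(1-(1-\delta_a)^r)\ge r\delta_a\hat s_a^r$. Applying (11) to $s_a^r$ and $\tilde s_a^r$ yields

$$s_a+\tilde s_a-2\check s_a\ge\frac{\hat s_a\delta_a^2}{4\ell}.$$

As a function of $(s_a^r)_a$, the quantity $\psi_j(s)^r$ is a negative-power mean of geometric means, up to positive weights. It is therefore concave. Membership in $\mathcal C$ means $\|z_j\|^p\le\psi_j(s)^r$, so

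$$\psi_j(\check s)^r\ge\tfrac12(\|z_j\|^p+\|\tilde z_j\|^p).$$

Put $\vartheta_j=1-\eta_j^2/(8\ell)\in(0,1]$. By (11),

$$\Big\|\frac{z_j+\tilde z_j}2\Big\|^p\le\frac{\vartheta_j}2(\|z_j\|^p+\|\tilde z_j\|^p)\le\vartheta_j^r\,\psi_j(\check s)^r.$$

Thus $\bar s_a=\vartheta_j\check s_a$ is feasible. Finally, $2(\check s_a-\bar s_a)\ge\hat s_a\eta_j^2/(16\ell)$. ■

For a state $\rho$, associate with the two points the number

$$J=\frac1{16\ell}\sum_j\sum_{a\in I_j}\langle\rho,B_a\rangle\,\hat s_a(4\delta_a^2+\eta_j^2). \tag{12}$$

**Lemma 4 (Primal–dual coupling)** *Suppose that $\mathcal B(s),\mathcal B(\tilde s)\preccurlyeq3I$. For any state $\tilde\rho$, with $h=\|\tilde\rho^{1/2}-\rho^{1/2}\|_F$,*

$$|\langle\tilde\rho-\rho,\mathcal B(s-\tilde s)\rangle|\le10h\sqrt{\ell J}+6h^2,$$

$$|\langle\tilde\rho-\rho,\mathcal A(z-\tilde z)\rangle|\le40h\sqrt{\ell J}+24h^2+\frac1{2T}.$$

*Proof.* Let $Q=\tilde\rho^{1/2}-\rho^{1/2}$, so that $\tilde\rho-\rho=Q\rho^{1/2}+\rho^{1/2}Q+Q^2$. If $\pm K\preccurlyeq B$, then $K=B^{1/2}OB^{1/2}$ for some $O$ with $\|O\|\le1$. The Cauchy–Schwarz inequality gives

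$$|\langle\tilde\rho-\rho,K\rangle|\le2\sqrt{\langle\rho,B\rangle\langle Q^2,B\rangle}+\langle Q^2,B\rangle. \tag{13}$$

Also $\sum_a\hat s_a\langle Q^2,B_a\rangle\le6h^2$, since $\mathcal B(\hat s)\preccurlyeq6I$.

For the first claim, apply (13) to $K=(s_a-\tilde s_a)B_a$ and $B=\delta_a\hat s_aB_a$. Summing over $a$ and using Cauchy–Schwarz gives the bound $2\sqrt{4\ell J}\sqrt{6h^2}+6h^2$.

For the second claim, note that $x^\beta\le2x+2^{-\chi}$ for $x\ge0$, as one sees by comparing $x$ with $2^{-1/(1-\beta)}$. Hence

$$\|z_j-\tilde z_j\|\le\eta_j\psi_j(\hat s)^\beta\le2\eta_j\psi_j(\hat s)+2\cdot2^{-\chi}.$$

Split $z_j-\tilde z_j=z_j'+z_j''$ with $\|z_j'\|\le2\eta_j\psi_j(\hat s)$ and $\|z_j''\|\le2\cdot2^{-\chi}$.

By (10), inequality (13) applies to $K=\mathcal A_j(z_j')$ and $B=2\eta_j\sum_{a\in I_j}\hat s_aB_a$. Summing over $j$ gives at most $4\sqrt{16\ell J}\sqrt{6h^2}+24h^2$. Again by (10), $\|\mathcal A(z'')\|\le2M2^{-\chi}\le1/(4T)$, so this part contributes at most $1/(2T)$. ■

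**Lemma 5 (Multiplicative smoothness)** *Let $s\ge0$ satisfy $\mathcal B(s)\preccurlyeq3I$, and let $s_a^+=s_a(1+d_a)$ with $|d_a|\le1/(3\ell)$. Then*

$$F(s^+)\le F(s)+\sum_as_a\nabla_aF(s)\,(d_a+3\ell d_a^2).$$

*Proof.* Put $\Delta=\sum_as_ad_aB_a$, so that $\|\ell\Delta\|\le1$. For unit vectors $x,x'$, Cauchy–Schwarz gives

$$(x'^\top\Delta x)^2\le\big(x'^\top\mathcal B(s)x'\big)\sum_as_ad_a^2\,x^\top B_ax.$$

Therefore $\Delta^2\preccurlyeq3\sum_as_ad_a^2B_a$.

The Golden–Thompson inequality states that $\mathbf{Tr}\,e^{Y+Z}\le\mathbf{Tr}(e^Ye^Z)$ for symmetric $Y,Z$ [20]. Use it with $Y=\ell(\mathcal B(s)-2I)$ and $Z=\ell\Delta$, together with $e^Z\preccurlyeq I+Z+Z^2$. This proves the claim for $\Phi$. The remaining part of $F$ is linear with nonnegative coefficients. ■

### B. Proof of Lemma 2

Minimizing over $z$ reduces (6) to the minimization over $s\ge0$ of

$$P(s)=F(s)-U(s),\qquad U(s)=\sum_j\|v_j\|\psi_j(s)^\beta.$$

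Step 3 of Algorithm 1 returns the optimal $z$ for its $s$.

*Step 1: a level set.* Suppose that $\lambda=\|\mathcal B(s)\|\ge3$. Then $F(s)\ge e^{\ell(\lambda-2)}\ge e^\ell\lambda/3$, while $U(s)\le TM\lambda$ by (9). Since $e^\ell\ge256M^2T^2$, it follows that

$$P(s)\le6M^2T\ \Longrightarrow\ \mathcal B(s)\preccurlyeq3I. \tag{14}$$

As $P(0)\le1$, a minimizer $s^\star$ exists, with $P(s^\star)\le1$ and $s_a^\star\le3$. By monotonicity of $F$, we may take $s^\star$ to vanish on inactive groups. We ignore those groups from now on.

*Step 2: $s(\pi)$ maximizes $U(s)-\langle\pi,s\rangle$.* For $s>0$, put $x_a=\sqrt{s_as_{a'}}/\omega_a$. The arithmetic–geometric mean inequality and the reverse Hölder inequality, with $q=r/(1-r)$, give

$$\sum_{a\in I_j}\pi_as_a\ge\sum_{a\in I_j}\kappa_ax_a\ge C_j\psi_j(s).$$

The inequality between the two outer terms extends to $s\ge0$ by continuity. The function $\|v_j\|\psi^\beta-C_j\psi$ is maximized at $\psi=(\beta\|v_j\|/C_j)^{1+\chi}$. Substitution shows that (7) has this value of $\psi_j$ and attains equality in both inequalities.

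*Step 3: the potential.* With $s=s(\pi)$, define

$$V=F(s)-F(s^\star)+\langle\pi,s^\star-s\rangle.$$

Step 2 gives $V\ge P(s)-P(s^\star)$.

Initially $C_j\ge TM\ge\|v_j\|$, so $\sum_{a\in I_j}\pi_as_a\le\|v_j\|$. Hence $\sum_as_a\le1$, $F(s)\le2$, and

$$V\le2+3M^2T\le5M^2T.$$

By (14), $\mathcal B(s)\preccurlyeq3I$ whenever $V\le5M^2T$. We show that in this case one repetition gives $V^+\le(1-\gamma)V$, where $+$ denotes updated quantities.

*Step 4: the change in $s$.* Since $g\ge0$, we have $-1\le\xi_a\le8\ell^2$. Put $\lambda_a=\log(1+\gamma\xi_a)$. These numbers lie in $[-2\gamma,\lambda_+]$, where

$$\lambda_+=\log(1+8\gamma\ell^2)\in[4\gamma\ell^2,\ 8\gamma\ell^2].$$

By monotonicity and homogeneity of $C_j$, the number $\log(C_j^+/C_j)$ lies in the same interval $[-2\gamma,\lambda_+]$. Formula (7) gives

$$\zeta_a:=\log\frac{s_a^+}{s_a}=-\lambda_a+\frac r2(\lambda_a+\lambda_{a'})-(r+\chi)\log\frac{C_j^+}{C_j}.$$

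Since $r+\chi\le\ell$, we have $|\zeta_a|\le16\gamma\ell^3$. Thus $d_a=e^{\zeta_a}-1$ satisfies $|d_a|\le32\gamma\ell^3\le1/(6\ell)$.

If $\xi_a=8\ell^2$, then $\zeta_a\le-\lambda_+/\ell+2\gamma\ell\le-2\gamma\ell$, and so $d_a\le-\gamma\ell$. Consequently,

$$\xi_a=8\ell^2\ \Longrightarrow\ d_a+3\ell d_a^2+\gamma\le d_a/2+\gamma\le0. \tag{15}$$

Next, apply Lemma 3 to $s$ and $s^+$, taking $z_j$ and $\tilde z_j$ parallel, equally oriented and of maximal length. The resulting $\bar s$ satisfies $U(\bar s)\ge(U(s)+U(s^+))/2$. Comparing $\bar s$ with the maximizer $s$ of Step 2 gives

$$U(s)-\langle\pi,s\rangle\ge U(s^+)-\langle\pi,s^+\rangle+\frac1{4\ell}\sum_a\pi_a\hat s_a\delta_a^2.$$

Add the inequality $U(s^+)-\langle\pi^+,s^+\rangle\ge U(s)-\langle\pi^+,s\rangle$. With $b_a=\pi_as_a$ and $\hat s_a\le2s_a$, we obtain

$$\gamma\sum_ab_a\xi_ad_a=\langle\pi^+-\pi,s^+-s\rangle\le-\frac1{8\ell}\sum_ab_ad_a^2. \tag{16}$$

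*Step 5: contraction.* We have $\pi^+-\pi\le\gamma(g-\pi)$ and $s^\star\ge0$. By convexity of $F$,

$$\langle\pi^+-\pi,s^\star\rangle\le\gamma\langle g-\pi,s^\star\rangle\le\gamma\langle g-\pi,s\rangle-\gamma V.$$

Write $g_as_a=b_a(1+\xi_a)+e_a$. Here $e_a\ge0$, and $e_a=0$ unless $\xi_a=8\ell^2$. Using Lemma 5 and $b_a^+=b_a(1+\gamma\xi_a)(1+d_a)$,

$$\begin{aligned}
V^+-(1-\gamma)V&\le\sum_a\Big[g_as_a(d_a+3\ell d_a^2)-(b_a^+-b_a)+\gamma(g_as_a-b_a)\Big]\\
&=\sum_ab_a\big[(1-\gamma)\xi_ad_a+3\ell(1+\xi_a)d_a^2\big]+\sum_ae_a\big[d_a+3\ell d_a^2+\gamma\big].
\end{aligned}$$

The last sum is nonpositive by (15). The first is nonpositive by (16), because

$$\frac{1-\gamma}{8\ell\gamma}\ge30\ell^3\ge3\ell(1+8\ell^2).$$

By induction, all iterates satisfy $\mathcal B(s)\preccurlyeq3I$. The final error is at most $5M^2Te^{-\ell}\le1/(3T)$. ■

### C. Proof of Theorem 1

Fix a stage that satisfies (8), so that $w(y-y_0)<\sigma/2$.

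*Step 1: the comparison point.* By (3), there are $z^\circ$ and $\tau>0$ with $\tau_a\tau_{a'}=1$ such that $y=y_0+\sigma\sum_jE_jz_j^\circ$ and

$$\mathcal B(s^\circ)\preccurlyeq I,\qquad\text{where }s_a^\circ=2\|z_j^\circ\|\omega_a\tau_a\ \text{ for }a\in I_j.$$

By (9), $\|z_j^\circ\|\le\psi_j(s^\circ)\le1$. Since $\beta<1$, we get $(z^\circ,s^\circ)\in\mathcal C$.

Put $z_0=0$ and

$$X_t=X(y_t)/\sigma=X_0+\mathcal A(z_t),\qquad Z_t=\sum_{k=1}^tX_k,\qquad S_t=\mathcal B(s_t).$$

Let $\Delta X_t=X_t-X_{t-1}$ and $\Delta S_t=S_t-S_{t-1}$. The dual update reads

$$\rho_t=\nabla f_\Lambda(Z_t-\Delta X_t-S_{t-1}),\qquad t=1,\dots,T. \tag{17}$$

For the analysis, set $\rho_0=\rho_1$, and let $\rho_{T+1}$ be the rank-one projector onto a top eigenvector of $Z_T$. Put $h_t=\|\rho_t^{1/2}-\rho_{t-1}^{1/2}\|_F$, so that $h_1=0$.

By (10), $\sum_j\|v_{t,j}\|\le TM$. Thus Lemma 2 applies at every iteration, and $0\preccurlyeq S_t\preccurlyeq3I$.

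*Step 2: the primal sequence.* Let $P_t$ be the objective of (6) for $(\rho_t,v_t)$, and let $x_t=(z_t,s_t)$. Each $x_t$ minimizes $P_t$ over $\mathcal C$ to error $1/(3T)$. This includes $x_0=0$, which is an exact minimizer.

Let $J_t$ be the quantity (12) for the points $x_t,x_{t-1}$ and the state $\rho_{t-1}$. Let $\bar x\in\mathcal C$ be the point given by Lemma 3. Since $\Phi$ is convex and nondecreasing,

$$P_{t-1}(x_t)+P_{t-1}(x_{t-1})-2P_{t-1}(\bar x)\ge J_t.$$

Near-optimality of $x_{t-1}$ then gives

$$P_{t-1}(x_t)\ge P_{t-1}(x_{t-1})+J_t-\frac2{3T}.$$

Moreover,

$$P_t(x_t)=P_{t-1}(x_t)+\langle\rho_t-\rho_{t-1},S_t\rangle+\langle\rho_t,\mathcal A(z_t)\rangle.$$

At the endpoints, $P_0(x_0)\ge0$ and

$$P_T(x_T)\le P_T(z^\circ,s^\circ)+\frac1{3T}\le2+\frac1{3T}+\sum_{t=1}^T\langle\rho_t,\mathcal A(z^\circ)\rangle.$$

Sum over $t$, and use $X_0+\mathcal A(z^\circ)=X(y)/\sigma$ and $\langle\rho_t,X(y)\rangle\le f(y)$. The result is

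$$\sum_{t=1}^T\langle\rho_t,X_t\rangle\le\frac{Tf(y)}\sigma+3-\sum_{t=1}^TJ_t-\sum_{t=1}^T\langle\rho_t-\rho_{t-1},S_t\rangle. \tag{18}$$

*Step 3: the dual sequence.* Let $H(\rho)=-\mathbf{Tr}\,\rho\log\rho$, and let $\mathrm{KL}(\tilde\rho\|\rho)=\mathbf{Tr}\,\tilde\rho(\log\tilde\rho-\log\rho)$. If $\rho=\nabla f_\Lambda(Y)$, then every state $\tilde\rho$ satisfies

$$\langle\tilde\rho,Y\rangle+\Lambda H(\tilde\rho)+\Lambda\,\mathrm{KL}(\tilde\rho\|\rho)=\langle\rho,Y\rangle+\Lambda H(\rho). \tag{19}$$

Also $\mathrm{KL}(\tilde\rho\|\rho)\ge\|\tilde\rho^{1/2}-\rho^{1/2}\|_F^2$. To see this, expand both sides in eigenbases of the two states and use $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

Put $W_t=\langle\rho_{t+1},Z_t\rangle+\Lambda H(\rho_{t+1})$. Applying (19) to (17) with $\tilde\rho=\rho_{t+1}$ gives

$$W_t-W_{t-1}\le\langle\rho_t,X_t\rangle+\langle\rho_{t+1}-\rho_t,\Delta X_t+S_{t-1}\rangle-\Lambda h_{t+1}^2. \tag{20}$$

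Here $W_0\le\Lambda\log n$ and $W_T=\lambda_1(Z_T)=Tf(\bar y_T)/\sigma$.

*Step 4: combining the two sequences.* Summation by parts gives

$$\sum_{t=1}^T\big[\langle\rho_{t+1}-\rho_t,S_{t-1}\rangle-\langle\rho_t-\rho_{t-1},S_t\rangle\big]=\langle\rho_{T+1}-\rho_T,S_T\rangle-\sum_{t=1}^T\langle\rho_{t+1}-\rho_{t-1},\Delta S_t\rangle.$$

The boundary term is at most $3$. Summing (20) and inserting (18), we obtain

$$\frac T\sigma\big(f(\bar y_T)-f(y)\big)\le\Lambda\log n+6+\sum_{t=1}^T\big(\mathcal E_t-J_t-\Lambda h_{t+1}^2\big), \tag{21}$$

where

$$\mathcal E_t=\langle\rho_{t+1}-\rho_{t-1},\Delta X_t\rangle-\langle\rho_t-\rho_{t-1},\Delta X_t\rangle-\langle\rho_{t+1}-\rho_{t-1},\Delta S_t\rangle.$$

Apply Lemma 4 to these three terms, with base state $\rho_{t-1}$. In each case the distance $h$ is at most $\bar h_t=h_t+h_{t+1}$. Hence

$$\mathcal E_t\le90\bar h_t\sqrt{\ell J_t}+54\bar h_t^2+\frac1T\le J_t+(2025\ell+54)\bar h_t^2+\frac1T.$$

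We have $\sum_t\bar h_t^2\le4\sum_th_{t+1}^2$ and $4(2025\ell+54)\le\Lambda$. The sum in (21) is therefore at most $1$, and

$$f(\bar y_T)-f(y)\le\frac{\sigma(\Lambda\log n+7)}T\le\frac{10^4\sigma\ell\log n}{T}=\varepsilon.$$

*Step 5: the iteration count.* Let $T_0=1+\bar\ell\log n\cdot w/\varepsilon$, so that $\log T_0=\mathcal O(\bar\ell)$. For $c\ge1$, a power of two $T\in[cT_0,2cT_0]$ has $\ell=\mathcal O(\bar\ell+\log c)$. It therefore satisfies (8) when $c$ is a sufficiently large absolute constant. The stages up to this one contain fewer than $2T$ iterations, and each has $\ell=\mathcal O(\bar\ell)$. ■

### D. Proof of Lemma 1

Pairs that contain a zero matrix are omitted. In (b)–(d), each coordinate is one group. We use $\pm(xx'^\top+x'x^\top)\preccurlyeq\tau xx^\top+\tau^{-1}x'x'^\top$.

(a) Take $E=I$ and $L=R=\|\mathcal G\|I/2$, and choose $\tau=1$ in (3).

(b) Take $L=R=|G_i|/2$, and choose $\tau=1$.

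(c) For each nonzero entry $(G_i)_{ab}$, take

$$L=\tfrac12|(G_i)_{ab}|e_ae_a^\top,\qquad R=\tfrac12|(G_i)_{ab}|e_be_b^\top.$$

Let $K=\sum_i|u_i|\,\mathrm{abs}(G_i)$ and $\lambda>\|K\|$. The Neumann series shows that $x=(\lambda I-K)^{-1}\mathbf 1$ is positive, and $Kx\le\lambda x$. With $\tau=x_b/x_a$, the matrix in (3) is diagonal with entries $(Kx)_a/x_a\le\lambda$. Let $\lambda\downarrow\|K\|$.

(d) We use pairs supported on single blocks, so the parameters of different blocks can be chosen independently. Fix a block, drop its superscript, and fix $D=\operatorname{diag}(D_i)$. For $u_i\ne0$ and $\lambda>0$, put $\tau_i=\lambda/(D_i|u_i|)$.

For a block of order at most $n_0$, take the pair $(G_i^2/2,\ I/2)$, which satisfies (2). This block of the matrix in (3) is at most

$$\frac\lambda2\sum_i\frac{G_i^2}{D_i}+\frac{\|u\|_D^2}{2\lambda}I.$$

For a unit vector $x$,

$$\sum_i\frac{\|G_ix\|^2}{D_i}=\sum_{l}\sum_i\frac{(e_l^\top G_ix)^2}{D_i}\le n_0\|\mathcal G\|_D^2.$$

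Optimizing over $\lambda$ gives $\sqrt{n_0}\,\|\mathcal G\|_D\|u\|_D$.

For a second-order cone block, take the pair $(|c_i|I/2,\ |c_i|I/2)$ with parameter $1$, and the pair $(a_ia_i^\top,\ e_1e_1^\top)$ with parameter $\tau_i$. Let $A$ have columns $a_i$. This block of the matrix in (3) is at most

$$\Big(\sum_i|c_iu_i|\Big)I+\lambda AD^{-1}A^\top+\frac{\|u\|_D^2}\lambda e_1e_1^\top.$$

The last two terms have orthogonal ranges. Since $\|\sum_ih_iG_i\|=|c^\top h|+\|Ah\|$, both $\|D^{-1/2}c\|$ and $\|AD^{-1/2}\|$ are at most $\|\mathcal G\|_D$. Optimizing over $\lambda$ gives $2\|\mathcal G\|_D\|u\|_D$.

(e) Use one group for each part, with $L=R=\frac12\operatorname{diag}(\Gamma_{1j}I,\Gamma_{2j}I,\dots)$, and choose $\tau=1$. ■

### E. Proof of Proposition 1

Let $A=\operatorname{diag}(4,4^2,\dots,4^m)$, $b=\mathbf 1/\sqrt m$ and $y_0=0$. Take

$$X(y)=\begin{bmatrix}0&(Ay-b)^\top\\Ay-b&0\end{bmatrix},\qquad f(y)=\|Ay-b\|,\qquad f^\star=0.$$

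Choosing $D=A^2$ in (4) gives $w(A^{-1}b)\le2$. Theorem 1 yields the upper bound.

The function $f_\mu(X(y))$ depends only on $\|Ay-b\|$, so its gradient is a multiple of $A(Ay-b)$. After $k$ gradients, a span method therefore has $b-Ay=p(A^2)b$, where $p$ is a polynomial of degree at most $k$ with $p(0)=1$. Write $p(x)=\prod_\alpha(1-x/\alpha)$ over its complex roots, and put $x_i=16^i$.

Call $i$ *good* if no root has modulus in $[x_i/2,2x_i]$. These intervals are disjoint, so at least $3m/4$ indices are good when $k\le m/4$. For a good index:

- a root with $|\alpha|<x_i/2$ contributes a factor of modulus at least $1$;
- a root with $|\alpha|>2x_i$ contributes a factor of modulus at least $e^{-2x_i/|\alpha|}$.

For each root, the numbers $2x_i/|\alpha|$ that are below $1$ sum to at most $16/15$. The average of $\log|p(x_i)|$ over the good indices is thus at least $-16/45$. By Jensen's inequality,

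$$f(y)^2=\frac1m\sum_ip(x_i)^2\ge\frac34e^{-32/45}>\frac14.\qquad■$$
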